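# Scheduling Multi-Stage Soft Real-Time Applications with Different Periods on Heterogeneous Computing Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study periodic soft real-time users sharing $K$ pools of cores of different types, with at least $m\ge2$ cores in each pool. A task is a chain of at most $k$ sub-tasks whose workloads are independent, with arbitrary known distributions. Time is slotted, and preemption and migration are free. We give a linear programming outer bound on the Quality of Service (QoS) requirements that non-clairvoyant policies can meet. A deficit-based policy attains a fraction $1-5\sqrt{\ln(kKm)/m}$ of any requirement vector in this bound whose nonzero entries are at least $2^{-km}$. The guarantee does not depend on the periods, deadlines, speeds, workload distributions or number of users. When $m^4\le k\le e^{m/2}$, a gap of order $\sqrt{(\ln k)/m}$ from the outer bound can be unavoidable, already on identical cores with release offsets.

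**Keywords:** soft real-time applications, heterogeneous resources, non-clairvoyant scheduling, feasibility region, efficiency ratio.

## 1. Introduction

Real-time services on shared computing platforms seldom consist of one kind of work on one kind of processor. In a virtualized base station, a subframe goes through a Fourier transform, demodulation and decoding, and each stage runs at different speeds on general-purpose cores and on accelerators. Other services on the platform have much longer periods. Such Soft Real-Time (SRT) users ask only that a given fraction of their tasks finish on time.

Du and de Veciana [6] developed a framework for this setting. For identical cores, a common period $\delta$, and New Better than Used in Expectation workloads with means $\mu_i$, they proved that greedy scheduling by Largest Deficit First has efficiency ratio at least $1-\max_i\mu_i/\delta$. This says little when deadlines are tight, however many cores there are. For different periods, their efficiency bound covers only deterministic workloads. They left resources of different types for future work.

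We take these difficulties together and ask three questions:

- Which QoS requirements can a large heterogeneous system meet?
- Can a policy be near-optimal however the periods and deadlines are chosen?
- What determines how large the system must be?

***Related Work.*** The QoS model goes back to [2], and deficit-based scheduling for it to [9]. Imposing capacity constraints only in expectation is Whittle's idea [15]. Time-indexed versions of this relaxation give constant-factor approximations for stochastic jobs on one processor with a common deadline [8, 11].

The closest near-optimality results concern simpler forms of service. For packets with end-to-end deadlines, Singh and Kumar [12] prove asymptotic optimality when a fixed network is scaled up. Tsanikidis and Ghaderi [14] obtain a $1-\epsilon$ approximation with link capacities of order $\epsilon^{-2}\log(L/\epsilon)$, where $L$ is the route length. Each hop there takes one slot. Similar rates are known for reusable resources, which an accepted request holds without interruption [7, 1]. Our tasks may need to pause, resume and migrate arbitrarily often, so a union bound over their requests for cores gives a loss that grows with the periods.

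For deterministic migratory jobs on unrelated machines, Karakostas and Kolliopoulos [10] give an $O(\sqrt n)$ approximation of weighted throughput with $n$ jobs, without assuming several machines of each type.

We borrow several ideas. Grouping adaptive decisions into blocks appears in [3]. Counting tight jobs by their load on a common interval appears in [4, 10]. Enlarging a union of intervals to bound the cost of reduced laxity appears in [5]. Using deficits as weights follows [13].

***Our Contributions.*** First, we show that the expected-capacity relaxation is nearly achievable in the slotted model with independent workloads (Theorem 2). For requirements whose nonzero entries are at least $2^{-km}$, the loss is $O(\sqrt{\log(kKm)/m})$. No extra speed or deadline slack is needed. To our knowledge, no vanishing loss independent of the periods was known for preemptive tasks on resources of different types.

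Second, we give the task scheduler behind this result (Theorem 6). Each task gets a few spare slots, which compensate for service lost near its planned pauses. Away from these pauses it is protected, and a covering argument bounds the probability that this protection *ever* fails.

Third, we show that the dependence on $k$ is necessary for $m^4\le k\le e^{m/2}$, even on identical cores with release offsets (Theorem 9). Thus, for fixed $K$, growing $m$ and requirements as above, the outer bound becomes uniformly exact if and only if $(\log k)/m\to0$.

***Paper Organization.*** Section 2 gives the model and Section 3 the outer bound. Section 4 develops the policy, and Section 5 proves tightness. Section 6 discusses generalizations and Section 7 concludes. Three lemmas are proved in the Appendix.

## 2. System Model

### 2.1 Soft Real-Time User Model

Time is divided into slots $1,2,\dots$, and an *interval* is a nonempty finite set of consecutive slots. Slots may be arbitrarily short, since no performance guarantee depends on their length.

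There are $n$ users. User $i$ has a period $\delta_i$ and an interval $I_i$ of length at most $\delta_i$ that starts in $\{1,\dots,\delta_i\}$. Its tasks have the *windows* $I_i,\ I_i+\delta_i,\ I_i+2\delta_i,\dots$, and a task can be processed only in its window. The model of [6] has $I_i=\{1,\dots,\delta_i\}$. Let $D=\max_i\delta_i$, and let $\Delta$ be the least common multiple of the periods.

A task consists of at most $k$ sub-tasks, which must be completed in order. Each sub-task has a workload in $(0,\infty]$, whose known distribution depends on the user and on the position in the chain. All workloads are independent.

### 2.2 Computing Infrastructure

Pool $r\in\{1,\dots,K\}$ has $m_r$ cores. Let $m=\min_r m_r$, and write $m(U)=\sum_{r\in U}m_r$.

A sub-task has a known nonnegative *speed* on each pool, again depending on the user and the position. This is the work it receives from one slot on a core of that pool. It completes at the end of the first slot in which its total work reaches its workload. In each slot, a core serves at most one task and a task uses at most one core. Preemption and migration are free.

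A *non-clairvoyant* policy may be randomized, and it learns a workload only when the sub-task completes. If only the slot of completion is observed, the policy can draw the workload from its conditional distribution, so the two conventions are equivalent.

### 2.3 SRT QoS Feasibility

A policy *fulfills* $\mathbf q\in[0,1]^n$ if, for every $i$, the expected fraction of the first $M$ tasks of user $i$ that complete has limit inferior at least $q_i$ as $M\to\infty$. The *system feasibility region* $F$ consists of the vectors fulfilled by some non-clairvoyant policy.

The definition in [6] asks for positive recurrence of the deficits, which is stronger. Our negative results hold under the weaker definition, and our policy satisfies the drift condition used for the stronger one.

## 3. Outer Bound for the System Feasibility Region

Average utilization does not describe feasibility here. Suppose all users have period $K$ and window $\{1,\dots,K\}$, and the $r$th sub-task needs one slot on pool $r$. With $m$ cores per pool, utilization allows $Km$ completions per period, but only $m$ are possible. We therefore impose a constraint in every slot.

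A *plan* for task $j$ is a non-clairvoyant policy for that task alone. Let $p_j$ be its probability of completing the task, and $\rho_j(r,t)$ its probability of occupying a core of pool $r$ in slot $t$. We call $\rho_j$ its *load*. A single task is a finite Markov decision process, whose state is the slot, the current sub-task and the work it has received. Hence the possible pairs $(p_j,\rho_j)$ form a polytope.

Let $J_i$ be the set of tasks of user $i$ whose windows start in the first $\Delta$ slots, and let $J=\bigcup_iJ_i$. Plans for $J$ extend to all tasks by translation through multiples of $\Delta$.

**Definition.** For $0<\lambda\le1$, the region $R(\lambda)$ consists of all $\mathbf q\in[0,1]^n$ for which there are plans with

$$
\sum_{j\in J}\ \sum_{u\equiv t\ (\mathrm{mod}\ \Delta)}\rho_j(r,u)\le\lambda m_r\quad\text{for all }r,t,
\qquad
\sum_{j\in J_i}p_j\ge \frac{q_i\Delta}{\delta_i}\quad\text{for all }i. \tag{1}
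$$

We write $R=R(1)$. Running each plan only with probability $\lambda$ shows that $\lambda R\subseteq R(\lambda)$.

**Theorem 1.** $F\subseteq R$.

*Proof.* Take a policy fulfilling $\mathbf q$. Its treatment of any one task is a plan, because all other workloads can be regarded as independent private randomness.

For each $j\in J$, average the plans of its first $M$ translates, shifted back to the window of $j$. All these windows lie in the first $(M+1)\Delta$ slots. So the averaged plans satisfy the load constraints in (1) with $\lambda=1+1/M$. By compactness they converge along a subsequence, and the limit satisfies (1) with $\lambda=1$. ∎

## 4. Deficit-Based Policies

Our main result is a converse to Theorem 1.

**Theorem 2.** *Let $\mathbf q\in R$ have all nonzero entries at least $2^{-km}$. With suitable parameters, the policy of Section 4.4 fulfills $\gamma\mathbf q$ for*

*(a) $\gamma=1-5\sqrt{\ln(kKm)/m}$, whenever $m\ge2$ and this number is positive;*

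*(b) $\gamma=2^{-32}(kK)^{-5/m}$, for every $m\ge1$.*

By Theorem 1, these are also lower bounds on the efficiency ratio over such requirements.

Intuitively, if tasks follow independent plans whose total load is slightly below capacity, any given slot is unlikely to be overloaded. However, a long task still meets many overloads, and one lost slot may make it miss its deadline. Favoring long tasks is not enough, since their many pauses and resumptions expose shorter tasks to the same risk. We first simplify the plans and then decide who should yield in an overload.

### 4.1 Block Plans

A *block* $b$ belongs to one sub-task of one task. It consists of an interval $I_b$ in the task's window and an assignment $a_b:I_b\to\{1,\dots,K\}\cup\{\text{idle}\}$.

A *block plan* executes blocks with successive disjoint intervals. Within a block it occupies the assigned cores even if the sub-task has already completed. Only at the end does it check for completion, and then it chooses another block or stops. We allow random mixtures of such plans.

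**Lemma 3.** *Let $0<\epsilon\le1/8$, $0<\theta\le1/2$ and $N=3k\epsilon^{-1}\ln(1/\theta)$. For every plan $(p,\rho)$ there is a block plan $(p',\rho')$ that executes at most $N$ blocks and satisfies*

$$p'\ge(1+\epsilon)^{-k}p-2k\theta,\qquad \rho'\le(1+\epsilon)\rho .$$

Intuitively, a block needs to end only when the sub-task's survival probability, or the value of the remaining time, has dropped by a factor $1+\epsilon$. The proof is in Appendix A.1. A single block may still contain arbitrarily many pauses and migrations.

### 4.2 The Task Scheduler

Fix $0<\epsilon\le1/8$ and finitely many tasks, each with a block plan. The *nominal run* of a task is the execution of its plan in isolation. A block is *used* if it occurs in the nominal run, and $x_b$ is the probability of this event. Assume that

$$\sum_b x_b\,\mathbf 1\{t\in I_b,\ a_b(t)=r\}\le\lambda m_r\qquad\text{for all }r,t. \tag{2}$$

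**Layers.** For a block $b$, rank the pools by the speeds $s_1\ge\dots\ge s_K$ of its sub-task, breaking ties arbitrarily, and put $s_{K+1}=0$. Let $\Sigma_{b,h}$ be the first $h$ pools, and define

$$B_{b,h}=\{t\in I_b:a_b(t)\in\Sigma_{b,h}\},\qquad G_{b,h}=I_b\setminus B_{b,h},\qquad g_{b,h}=\min(|B_{b,h}|,|G_{b,h}|).$$

The planned work of $b$ equals $\sum_h(s_h-s_{h+1})|B_{b,h}|$. So $b$ receives at least its planned work provided that

$$\text{for every }h,\text{ it gets a core in }\Sigma_{b,h}\text{ in at least }|B_{b,h}|\text{ slots.} \tag{3}$$

**Protected slots.** For finite $T\subset\mathbb Z$ and $0<\alpha\le1$, let $T^\alpha$ be the union of all intervals $Q\subset\mathbb Z$ with $|Q\cap T|\ge\alpha|Q|$. We use the discrete Hardy–Littlewood inequality and its reverse, proved in Appendix A.2.

**Lemma 4.** *(i) $|T^\alpha|\le2|T|/\alpha$. (ii) For every interval $I$, $\ |T^{1/4}\cap I|\ge\min(|I|,\,4|T\cap I|)$.*

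Call $t\in I_b$ *$h$-protected* for $b$ if $t\notin G_{b,h}^{\,\epsilon}$. Call it *protected* if this holds for some $h$, and then let $\Pi_b(t)=\Sigma_{b,h}$ for the least such $h$. For a protected slot $t$ and any interval $Q$,

$$t\in Q\subseteq I_b\quad\Longrightarrow\quad |\{u\in Q:a_b(u)\in\Pi_b(t)\}|\ge(1-\epsilon)|Q|. \tag{4}$$

**Spare slots.** Put $\beta=\epsilon/(8K)$. The next lemma, proved in Appendix A.3, finds room for a little extra service in every layer.

**Lemma 5.** *For each $b$ and $h$ there is a random set $A_{b,h}\subseteq G_{b,h}$ of exactly $\lfloor\beta g_{b,h}\rfloor$ slots, each labeled with a pool in $\Sigma_{b,h}$, such that*

$$\sum_{b,h}x_b\Pr(t\in A_{b,h}\text{ with label }r)\le\epsilon\lambda m_r\qquad\text{for all }r,t.$$

These sets are drawn independently of each other and of the nominal runs. In slot $t$, block $b$ *requests* its highest-ranked pool among $a_b(t)$ and the labels of $t$ in the sets $A_{b,h}$. If there is no such pool, it requests nothing.

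**Definition.** The *task scheduler* takes each task through its used blocks, as follows.

1. If every pool $r$ has at most $m_r$ requests in slot $t$, grant them all.
2. Otherwise the slot is *overloaded*. Consider the current blocks for which $t$ is protected, in order of decreasing $|I_b|$. Accept a block if it and those already accepted can be given distinct cores, each block $f$ in a pool of $\Pi_f(t)$. Otherwise *reject* it. Serve the accepted blocks on such cores.
3. At the end of a block, compare the sum of the speeds of the cores it received with its planned work. If the sum is smaller, the block *fails* and the task is dropped.

If a sub-task completes ahead of its nominal run, its remaining used blocks are still executed, with their cores left idle.

This scheduler is non-clairvoyant. At the end of a block, if no block of the task has failed, the sub-task has been offered at least its nominal work. Either it is incomplete, and then it is also nominally incomplete, or its workload is known. In both cases the next used block is known. It also follows that a task completes if its nominal run completes and none of its blocks fails.

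### 4.3 Performance Analysis of the Task Scheduler

**Theorem 6.** *Suppose (2) holds and every plan executes at most $N\ge1$ blocks. Suppose also that $\nu=(1+3\epsilon)\lambda\le1$, and put $\tau=(\nu e^{1-\nu})^m$. Then the task scheduler completes each task $j$ with probability at least*

$$\bigl(1-18NK^3\epsilon^{-2}\tau\bigr)\,p_j .$$

Intuitively, a block has few unprotected slots, so its spare slots usually cover its losses there. In a protected slot it competes only with blocks that are at least as long and are also protected. By (4), these competitors change slowly, so a bounded number of tail estimates covers the whole block.

*Proof.* We may assume $K\tau\le1$, since otherwise the bound is trivial. We use the following Chernoff bound: a sum of independent indicators with mean at most $\nu M$ is at least $M$ with probability at most $(\nu e^{1-\nu})^M$. For $M=m(U)$ this is at most $\tau^{|U|}$.

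Condition on the workloads, nominal run and spare slots of task $j$, and fix one of its used blocks $b$. The corresponding data of the other tasks remain independent, and every block they actually execute is used. It suffices to show that $b$ fails with probability at most $18K^3\epsilon^{-2}\tau$.

*Step 1: rejection is unlikely.* Let $L=|I_b|$ and fix a nonempty set $U$ of pools. For an interval $Q\subseteq I_b$, let $\mathcal F(U,Q)$ consist of the blocks $f$ of other tasks such that $|I_f|\ge L$ and some $t\in Q$ is protected for $f$ with $\Pi_f(t)\subseteq U$.

Take $f\in\mathcal F(U,I_b)$ and such a slot $t$. Then $I_f$ contains an interval of length $L$ through $t$. This interval lies within $I_b$ extended by $L$ slots on each side. By (4), $f$ is assigned to $U$ in at least $(1-\epsilon)L$ of these $3L$ slots. Summing (2) over these slots and over $U$ gives

$$\sum_{f\in\mathcal F(U,I_b)}x_f\le\frac{3\lambda m(U)}{1-\epsilon}\le\frac72\lambda m(U). \tag{5}$$

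For each such $f$, put weight $x_f$ on each of the two slot boundaries that delimit $I_f$. Scan the boundaries inside $I_b$ from left to right. Cut at a boundary when the weight since the last cut, including this boundary, exceeds $\epsilon\lambda m(U)$. By (5), this divides $I_b$ into at most $1+7/\epsilon\le8/\epsilon$ *cells*. The boundaries interior to any cell carry weight at most $\epsilon\lambda m(U)$.

Fix a cell $Q$ and consider $f\in\mathcal F(U,Q)$. If $Q\not\subseteq I_f$, then $I_f$ has a boundary interior to $Q$. If $Q\subseteq I_f$, then by (4), $f$ is assigned to $U$ in at least $(1-\epsilon)|Q|$ slots of $Q$. Applying (2) to the blocks of the second kind gives

$$\sum_{f\in\mathcal F(U,Q)}x_f\le\Bigl(\epsilon+\frac1{1-\epsilon}\Bigr)\lambda m(U)\le\nu m(U).$$

So the probability that at least $m(U)$ tasks use a block of $\mathcal F(U,Q)$ is at most $\tau^{|U|}$.

If $b$ is rejected in slot $t$, Hall's theorem gives a nonempty $U$ and at least $m(U)$ previously accepted blocks $f$ with $\Pi_f(t)\subseteq U$. These blocks belong to distinct tasks other than $j$. They all lie in $\mathcal F(U,Q)$, where $Q$ is the cell for $U$ that contains $t$. Hence

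$$\Pr(b\text{ is ever rejected})\le\frac8\epsilon\bigl((1+\tau)^K-1\bigr)\le\frac{16K\tau}{\epsilon}. \tag{6}$$

*Step 2: the spare slots usually suffice.* Let $O_t$ be the event that, for some $r$, at least $m_r$ tasks other than $j$ have a used block requesting pool $r$ in slot $t$. If $t$ is overloaded, then $O_t$ occurs. By (2) and Lemma 5, the mean number of such tasks is at most $(1+\epsilon)\lambda m_r\le\nu m_r$. Thus $\Pr(O_t)\le K\tau$.

Fix $h$, and let $E$ be the set of slots of $B_{b,h}\cup A_{b,h}$ that are not $h$-protected. By Lemma 4(i),

$$|E|\le\min\bigl(2|G_{b,h}|/\epsilon,\ 2|B_{b,h}|\bigr)\le2g_{b,h}/\epsilon .$$

Suppose $b$ is executed and never rejected. Then it gets a core in $\Sigma_{b,h}$ in every slot of $B_{b,h}\cup A_{b,h}$, except possibly the overloaded slots of $E$. So (3) can be violated for $h$ only if $O_t$ occurs for more than $\beta g_{b,h}$ slots $t\in E$. This is impossible if $g_{b,h}=0$. Otherwise, by Markov's inequality, it has probability at most

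$$\frac{2K\tau}{\epsilon\beta}=\frac{16K^2\tau}{\epsilon^2}.$$

Summing over $h$ and adding (6) gives at most $18K^3\epsilon^{-2}\tau$. ∎

### 4.4 Inner Bound for the Feasibility Region

The policy has three parameters: a load level $\lambda$, an accuracy $0<\xi\le1/4$ and a floor $0<q_0\le1$. Set

$$\epsilon=\frac{\xi}{8k},\qquad\theta=\frac{\xi q_0}{4k},$$

and define $N,\nu,\tau$ as in Lemma 3 and Theorem 6. Divide time into *frames* of $H$ slots, where $H$ is the least prime with $H\ge D/\xi$. Given a requirement $\mathbf q'$, the deficits start at zero and evolve as

$$X_i(z+1)=\bigl[X_i(z)+q_i'H/\delta_i-Y_i(z)\bigr]^+,$$

where $Y_i(z)$ counts the completions of user $i$ in frame $z$.

**Definition.** In frame $z$, the *deficit-based policy* considers only the tasks whose windows lie in that frame. It chooses for them block plans of at most $N$ blocks that satisfy (2) and maximize $\sum_jX_{i(j)}(z)\,p_j$, where $i(j)$ is the user of task $j$. It then runs the task scheduler.

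The maximization is a linear program over state-action frequencies. A state records the slot, the sub-task, its work at the start of the block, its current work and the number of blocks so far. The spare slots are found by a second linear program, over the blocks in the support of a basic solution. For integer speeds and the parameters used in Theorem 2, both programs have size polynomial in $n,k,K,m,D$ and the largest speed. Neither involves $\Delta$, which can be exponentially larger.

**Proposition 7.** *Let $\mathbf q\in R(\lambda)$ have all nonzero entries at least $q_0$. Suppose that $\nu\le1$ and*

$$2^{15}k^4K^3\ln(1/\theta)\,\tau\le\xi^4. \tag{7}$$

*Then the deficit-based policy fulfills every $\mathbf q'$ with $0\le q'_i\le(1-3\xi)q_i$ for all $i$.*

*Proof.* Since $54\cdot8^3<2^{15}$, condition (7) makes the factor in Theorem 6 at least $1-\xi$.

Take plans satisfying (1), apply Lemma 3, and run each resulting plan with probability $1/(1+\epsilon)$. In every frame, these comparison plans satisfy (2). Their completion probabilities satisfy

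$$p'_j\ge(1-\xi/4)p_j-\xi q_0/2 .$$

Let $c_i(z)$ be the sum of $p'_j$ over the tasks of user $i$ whose windows lie in frame $z$. By Theorem 6 and the maximizing choice of plans,

$$\mathrm E\Bigl[\sum_iX_i(z)Y_i(z)\Bigm|\text{past}\Bigr]\ge(1-\xi)\sum_iX_i(z)c_i(z). \tag{8}$$

Group the frames into consecutive cycles of $\Delta$ frames. In a cycle, each $j\in J$ has $H$ translates. Their starting slots are distinct modulo $H$, because the prime $H>D$ does not divide $\Delta$. So fewer than $D\le\xi H$ of them cross a frame boundary. For $q_i>0$, summing over a cycle gives

$$(1-\xi)\sum_zc_i(z)\ge(1-\xi)\Bigl((1-\xi)(1-\tfrac\xi4)-\tfrac\xi2\Bigr)\frac{q_iH\Delta}{\delta_i}\ge\Bigl(1-\frac{11\xi}4\Bigr)\frac{q_iH\Delta}{\delta_i}>\frac{q_i'H\Delta}{\delta_i}. \tag{9}$$

Users with $q_i=0$ always have zero deficit. Each deficit changes by at most $H$ per frame, and

$$X_i(z+1)^2\le X_i(z)^2+2X_i(z)\bigl(q'_iH/\delta_i-Y_i(z)\bigr)+H^2 .$$

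By (8) and (9), the conditional drift of $\sum_iX_i^2$ over a cycle is therefore at most $C-c\sum_iX_i$, for constants $C,c>0$. In particular, $\mathrm E X_i(z)=O(\sqrt z)$. User $i$ completes at least $q_i'Hz/\delta_i-X_i(z)$ tasks in the first $z$ frames, so $\mathbf q'$ is fulfilled. ∎

Under the conventions of [6], namely rational requirements and irreducibility, this drift bound and Foster's theorem also give positive recurrence of the deficits sampled once per cycle.

### 4.5 Resource Requirements

When requirements are close to one, it is more useful to add cores than to scale the requirements down. The next result bounds the margin needed.

**Corollary 8.** *Let $m\ge2$ and $0<\xi\le1/m$, and suppose that*

$$\kappa=4\sqrt{\ln(kK/\xi)/m}<1 .$$

*If $\mathbf q\in R(1-\kappa)$ has all nonzero entries at least $\xi2^{-km}$, then the deficit-based policy fulfills every requirement at most $(1-3\xi)\mathbf q$.*

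*Proof.* From $\kappa<1$ we get $m>16\ln m$, so $1/\xi\ge m>64$. Take $\lambda=1-\kappa$ and $q_0=\xi2^{-km}$. Then $1-\nu\ge\kappa-3/(8m)>0$. Since $\nu e^{1-\nu}\le e^{-(1-\nu)^2/2}$,

$$\tau\le2e^{-m\kappa^2/2}=2\Bigl(\frac{\xi}{kK}\Bigr)^8 .$$

Also $\ln(1/\theta)=\ln(4k/\xi^2)+km\ln2\le2k/\xi$. So the left side of (7) is at most $2^{17}\xi^7\le\xi^4$, and Proposition 7 applies. ∎

*Proof of Theorem 2.* (a) Take $\xi=1/m$. Since $\gamma>0$, we have $\kappa<4/5$ and $m>64$. Corollary 8 then applies to $(1-\kappa)\mathbf q$, and $(1-3/m)(1-\kappa)\ge\gamma$.

(b) Take $\xi=1/4$, $\lambda=2^{-30}(kK)^{-5/m}$ and $q_0=\lambda2^{-km}$. Then

$$\tau\le(4\lambda)^m=2^{-28m}(kK)^{-5},\qquad \ln(1/\theta)\le4km+21kK\le2^5kKm .$$

These bounds imply (7). Apply Proposition 7 to $\lambda\mathbf q$. ∎

## 5. The Dependence on the Number of Sub-Tasks Is Tight

On identical cores, one might expect sub-task boundaries to be harmless, since a task can keep its core from one sub-task to the next. The following result shows otherwise.

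**Theorem 9.** *For all $k,m$ there is a system of $m$ identical cores, whose users have a common period, release offsets and $k$ sub-tasks per task, in which $\mathbf q=(2^{-k},\dots,2^{-k})$ lies in $R$ and every $\gamma$ with $\gamma\mathbf q\in F$ satisfies the following.*

*(a) If $m\ge2$ and $m^4\le k\le e^{m/2}$, then $\gamma\le1-\frac1{11}\sqrt{(\ln k)/m}$.*

*(b) For fixed $m$, $\gamma=O(k^{-1/(m+1)})$ as $k\to\infty$.*

Intuitively, groups of tasks are repeatedly halved at random and merged in pairs. Their expected size stays equal to $m$, but each merge loses the excess over $m$.

*Proof. Construction.* Take a complete binary tree with leaves at level $1$ and root at level $k$. Number its nodes $1,2,\dots$ recursively in the order right subtree, left subtree, root. The node $v$ with number $i$ gets length $L_v=(m+4)^i$.

Lay out consecutive intervals $Q_v$ of these lengths in the order left subtree, right subtree, root. Together they form one period.

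Each leaf $x$ has $m$ users, whose window runs from the start of $Q_x$ to the end of the period. Their sub-tasks correspond to the nodes $v$ on the path from $x$ to the root. All speeds are one, and the workload at $v$ is $L_v$ or $\infty$ with equal probability.

Consider the plan that runs the sub-task at $v$ during $Q_v$ if all earlier sub-tasks have completed. At a node of level $l$, the total load is $m2^{l-1}\cdot2^{-(l-1)}=m$. Hence $\mathbf q\in R$, and $\mathbf q$ asks for $m/2$ completions per period.

*A bound for every policy.* Let $\sigma_x$ be the length of the window of leaf $x$ minus the sum of the $L_v$ on its path. This is the total length of the right-sibling subtrees along that path. All their nodes have smaller numbers than $x$. So, writing $\sigma_v$ for the largest $\sigma_x$ over leaves $x$ in the subtree of $v$, we have $\sigma_v<L_v/(m+3)$.

Fix a period. The *checkpoint* of $v$ is the end of the first $\ell_v=(m+1)\sigma_v+1$ slots of $Q_v$. Note that $\ell_v+\sigma_v<L_v$. A task from a leaf $x$ in the subtree of $v$ is *viable at $v$* if its workloads before $v$ are finite and it has gone unserved in at most $\sigma_x$ slots of its window up to this checkpoint. Three facts follow.

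1. At most $m$ tasks are viable at $v$. Each was served in at least $\ell_v-\sigma_v$ of the $\ell_v$ slots, and $(m+1)(\ell_v-\sigma_v)>m\ell_v$.
2. A task viable at a parent is viable at the child on its path, and has finite workload there. A completed task is viable at the root, with finite workload there.
3. The workloads at $v$ cannot affect the schedule up to the checkpoint of $v$. Since $\ell_v+\sigma_v<L_v$, no sub-task at $v$ can have received $L_v$ units by then.

For each $v$, list the indicators of finite workload at $v$ for the viable tasks, and pad the list to length $m$ with fresh fair bits. By fact 3, considering the checkpoints in time order shows that all these bits are independent and fair.

Define $Z_v=m$ at the leaves. At a parent, count the ones among the first $Z_v$ bits of each child $v$, add the two counts and cap the sum at $m$. By facts 1 and 2, $Z_v$ bounds the number of tasks viable at $v$. The distribution $Z_l$ at level $l$ satisfies

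$$Z_{l+1}=\min\bigl(m,\ \mathrm{Bin}(Z_l+Z_l',\tfrac12)\bigr),$$

where $Z'_l$ is an independent copy of $Z_l$. Put $y_l=\mathrm EZ_l$. The expected number of completions per period is at most $y_k/2$, so $\gamma\le y_k/m$. Moreover, $y_1=m$ and

$$y_{l+1}\le y_l-\Pr\bigl(\mathrm{Bin}(Z_l+Z_l',\tfrac12)\ge m+1\bigr). \tag{10}$$

*Part (a).* The hypotheses force $m\ge27$. Let $d=\lfloor\sqrt{m(\ln k)/48}\rfloor$. Then $2\le d<m/8$ and $d\ge\sqrt{m\ln k}/11$.

Suppose $y_k\ge m-d$, and put $M=2m-4d\ge3m/2$. By Markov's inequality, $Z_l+Z_l'\ge M$ with probability at least $1/2$ for every $l<k$. The entropy lower bound for binomial coefficients gives

$$\Pr\bigl(\mathrm{Bin}(M,\tfrac12)=m+1\bigr)\ge\frac{e^{-(4d+2)^2/M}}{M+1}\ge\frac{e^{-24d^2/m}}{2m}\ge\frac1{2m\sqrt k}.$$

Summing (10) yields $d\ge(k-1)/(4m\sqrt k)\ge\sqrt k/(8m)\ge m/8$, a contradiction. So $\gamma<1-d/m$.

*Part (b).* Put $\alpha=y_k/m$, so that $\Pr(Z_l\ge1)\ge\alpha$ for all $l\le k$. Choose $h$ with $m+1\le2^h\le2m$. Removing the intermediate caps shows that $Z_{l+h}$ is stochastically at most $\min(m,S)$. Here $S$ is obtained by adding $2^h$ independent copies of $Z_l$ and keeping each unit with probability $2^{-h}$.

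We have $\mathrm ES=y_l$ and $\Pr(S\ge m+1)\ge(\alpha/(2m))^{m+1}$. Hence $\lfloor(k-1)/h\rfloor(\alpha/(2m))^{m+1}\le m$, which proves (b). ∎

## 6. Possible Generalizations

### 6.1 Tasks with Branching

Suppose a task follows a path in an acyclic graph of at most $k$ sub-tasks. When a sub-task completes, it reveals its successor, or declares the task completed or aborted. Its workload and outcome may be correlated, but different sub-tasks are independent.

Theorems 1 and 6 are unaffected. In Appendix A.1, induct on the length of the longest remaining path, and cut blocks according to the value functions of all possible successors. This multiplies $N$, and hence the left side of (7), by at most $k$. The factor $k^{-8}$ in the proof of Corollary 8 absorbs this, so Theorem 2(a) holds unchanged.

### 6.2 Deterministic Workloads

With deterministic workloads, every plan is a mixture of fixed schedules, and each schedule has at most $k$ blocks. Theorem 6 then applies without Lemma 3, so Theorem 2 needs no lower bound on the entries of $\mathbf q$.

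## 7. Conclusion

For independent workloads in slotted time, one expected-capacity constraint per pool and slot describes SRT feasibility up to a relative error $O(\sqrt{\log(kKm)/m})$, apart from exponentially small requirements. The required pool size depends on the numbers of sub-tasks and resource types, and not on the periods or the tightness of the deadlines.

Several questions remain. Theorem 9 does not settle the logarithmic factor for small $k$, or the dependence on $K$. It concerns the gap between $R$ and $F$, so it does not rule out approximating $F$ more closely by other means. Our policy also solves linear programs and may preempt often, and a simpler policy with the same guarantee would be valuable.

## References

[1] M. R. Aminian, R. Niazadeh and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

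[2] A. Atlas and A. Bestavros. Statistical rate monotonic scheduling. *RTSS*, 1998.

[3] A. Bhalgat, A. Goel and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[4] L. Chen, N. Megow and K. Schewior. An $O(m^2\log m)$-competitive algorithm for online machine minimization. arXiv:1506.05721, 2015.

[5] L. Chen, N. Megow and K. Schewior. The power of migration in online machine minimization. *SPAA*, 2016.

[6] Y. Du and G. de Veciana. Scheduling for cloud-based computing systems to support soft real-time applications. arXiv:1601.06333, 2016.

[7] Y. Feng, R. Niazadeh and A. Saberi. Near-optimal Bayesian online assortment of reusable resources. *EC*, 2022.

[8] A. Gupta, R. Krishnaswamy, M. Molinaro and R. Ravi. Approximation algorithms for correlated knapsacks and non-martingale bandits. *FOCS*, 2011.

[9] I-H. Hou, V. Borkar and P. R. Kumar. A theory of QoS for wireless. *INFOCOM*, 2009.

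[10] G. Karakostas and S. G. Kolliopoulos. The benefit of migration in throughput maximization on unrelated machines and under restricted assignment. arXiv:2611.27918, 2026.

[11] W. Ma. Improvements and generalizations of stochastic knapsack and Markovian bandits approximation algorithms. *Mathematics of Operations Research*, 2018.

[12] R. Singh and P. R. Kumar. Throughput optimal decentralized scheduling of multi-hop networks with end-to-end deadline constraints: Unreliable links. arXiv:1606.01608, 2016.

[13] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 1992.

[14] C. Tsanikidis and J. Ghaderi. Near-optimal packet scheduling in multihop networks with end-to-end deadline constraints. arXiv:2310.19077, 2023.

[15] P. Whittle. Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 1988.

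## Appendix

### A.1 Proof of Lemma 3

The claim weakens as $k$ grows, so we may assume that the task has exactly $k$ sub-tasks. There are finitely many deterministic block plans. By the separating hyperplane theorem, it suffices to find, for every reward $w\ge0$ and all prices $y(r,t)\ge0$, a block plan of at most $N$ blocks with

$$w(1+\epsilon)^k(p'+2k\theta)-\frac{\langle y,\rho'\rangle}{1+\epsilon}\ \ge\ wp-\langle y,\rho\rangle .$$

For $w=0$, use the empty plan. Otherwise scale so that $w=1$.

Let $V_l(t)$ be the maximum of completion probability minus expected price, over plans for sub-tasks $l,\dots,k$ that use only slots of the window after $t$. Put $V_{k+1}\equiv1$. Each $V_l$ is nonincreasing and takes values in $[0,1]$.

We show by induction on $d=k+1-l$ that, from $(l,t)$, there is a block plan of at most $3d\epsilon^{-1}\ln(1/\theta)$ blocks whose completion probability $P$ and expected price $C$ satisfy

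$$(1+\epsilon)^d(P+2d\theta)-\frac C{1+\epsilon}\ge V_l(t). \tag{11}$$

The case $d=0$ is immediate, and the case $d=k$ proves the lemma.

Take a deterministic optimal plan from $(l,t)$. Until sub-task $l$ completes, it follows a fixed assignment $a(u)$. Let $S(u)$ be the probability that the sub-task is incomplete at the start of slot $u$. Put $\phi(u)=S(u)-S(u+1)$ and $V=V_{l+1}$. With idle slots priced at zero,

$$V_l(t)=\sum_u\bigl[\phi(u)V(u)-S(u)\,y(a(u),u)\bigr]. \tag{12}$$

Discard the final segment of slots where $S(u)<\theta$. This lowers (12) by at most $\theta$. Divide the remaining slots into maximal intervals on which both

$$\Bigl\lfloor\log_{1+\epsilon}\frac1{S(u)}\Bigr\rfloor\qquad\text{and}\qquad\Bigl\lfloor\log_{1+\epsilon}\frac1{\max(V(u),\theta)}\Bigr\rfloor$$

are constant. Both quantities are nondecreasing in $u$, so there are at most $1+2\log_{1+\epsilon}(1/\theta)\le3\epsilon^{-1}\ln(1/\theta)$ intervals.

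Execute these intervals as blocks until the sub-task is found complete, and then continue with the plan given by induction. Stop if the blocks run out.

Consider a slot $u$ in the block $[u^-,u^+]$. The block is executed with probability $S(u^-)\le(1+\epsilon)S(u)$. Also $V(u)\le(1+\epsilon)(V(u^+)+\theta)$. If $P_u$ and $C_u$ describe the continuation from $(l+1,u^+)$, then by induction

$$
\begin{aligned}
(1+\epsilon)^dP_u-\frac{C_u}{1+\epsilon}
&\ge(1+\epsilon)\Bigl[(1+\epsilon)^{d-1}P_u-\frac{C_u}{1+\epsilon}\Bigr]\\
&\ge(1+\epsilon)V(u^+)-2(d-1)\theta(1+\epsilon)^d\\
&\ge V(u)-(2d-1)\theta(1+\epsilon)^d .
\end{aligned}
$$

With sums taken over the retained slots,

$$P=\sum_u\phi(u)P_u,\qquad C\le(1+\epsilon)\sum_uS(u)\,y(a(u),u)+\sum_u\phi(u)C_u .$$

Since $\sum_u\phi(u)\le1$, comparison with (12) gives

$$(1+\epsilon)^dP-\frac C{1+\epsilon}\ge V_l(t)-\theta-(2d-1)\theta(1+\epsilon)^d,$$

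which implies (11). ∎

### A.2 Proof of Lemma 4

(i) Take a minimal cover of $T^\alpha$ by intervals $Q$ with $|Q\cap T|\ge\alpha|Q|$. No point lies in three of them. Their total length is therefore at most $2|T|/\alpha$.

(ii) The claim is clear if $I\subseteq T^{1/4}$. Otherwise, each maximal interval $Q$ of $T^{1/4}\cap I$ has a neighboring slot $t\in I\setminus T^{1/4}$. The interval $Q\cup\{t\}$ shows that $4|Q\cap T|<|Q|+1$, and so $4|Q\cap T|\le|Q|$. Sum over $Q$, using $T\subseteq T^{1/4}$. ∎

### A.3 Proof of Lemma 5

By the separating hyperplane theorem, it suffices to prove the following for all finitely supported prices $y(r,t)\ge0$. The cheapest choices of labeled sets $A_{b,h}$, weighted by $x_b$, have total price at most $\epsilon\lambda\sum_{r,t}m_r\,y(r,t)$.

Fix a threshold $z>0$ and put $T_r=\{t:y(r,t)>z\}$. Consider a pair $(b,h)$, drop its subscripts from $A,B,G,g,\Sigma$, and let $T=\bigcap_{r\in\Sigma}T_r$. The number of slots of price above $z$ in its cheapest choice is

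$$n_{b,h}(z)=\bigl(\lfloor\beta g\rfloor-|G\setminus T|\bigr)^+ .$$

If this is positive, then $|T\cap G|\ge|G|/2$, because $\beta\le1/2$. Lemma 4(ii) gives $|T^{1/4}\cap I_b|\ge\min(|I_b|,2|G|)$, and hence $|T^{1/4}\cap B|\ge g$.

Every $t\in B$ has $a_b(t)\in\Sigma$, and $T^{1/4}\subseteq T_r^{1/4}$ for each $r\in\Sigma$. Since $n_{b,h}(z)\le\beta g$, in all cases

$$n_{b,h}(z)\le\beta\sum_r\bigl|\{t\in I_b\cap T_r^{1/4}:a_b(t)=r\}\bigr| .$$

Multiply by $x_b$ and sum over $b$ and $h$. By (2) and Lemma 4(i),

$$\sum_{b,h}x_b\,n_{b,h}(z)\le K\beta\lambda\sum_rm_r|T_r^{1/4}|\le8K\beta\lambda\sum_rm_r|T_r|=\epsilon\lambda\sum_rm_r|T_r| .$$

Integrating over $z>0$ gives the required bound on the total price. ∎
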